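# A short proof of statistical consistency in indefinite linear-quadratic inverse optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Ringh proposed a convex estimator for the state cost of a discrete-time, finite-horizon, possibly indefinite linear-quadratic problem, and proved that it is statistically consistent. We give a short, self-contained proof of their theorem in their setting. The system is controllable with invertible state matrix, the input weight is the identity, the noise covariances are known, and the forward problem is solvable. The horizon is random, but with positive probability it exceeds the state dimension and the initial state is nondegenerate. We first note that the residual of the estimator's matrix inequalities along the true trajectories is affine in the unknowns. Next, we show that it vanishes only at the true parameter. One elementary inequality then gives both uniqueness of the optimum and consistency. It also gives almost sure convergence without a bound on the parameters and, under finite fourth moments, the rate $M^{-1/2}$ for $M$ trials.

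## 1 Introduction

An optimal controller is specified by its objective function, and that function is often harder to write down than good behavior is to demonstrate. Inverse Optimal Control (IOC), which goes back to Kalman [4], recovers the objective from demonstrations. Since demonstrations are noisy, one wants an estimator that converges to the true objective as data accumulate.

For linear-quadratic problems with a known feedback gain, the cost can be sought by linear matrix inequalities [1]. In the discrete-time finite-horizon case, Zhang, Umenberger and Hu [10] proved identifiability of the state weight and gave a consistent but nonconvex estimator. Zhang and Ringh obtained a convex estimator for positive semi-definite weights in [8]. In [9] they extended it to indefinite weights, linear cost terms, drift, process noise and random horizons. Related estimators for nonlinear systems are studied in [7].

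The main result of [9] is that the true parameter is the unique solution of a semidefinite program, and that the empirical version of this program is consistent (Theorems 5.2 and 5.5 there; we refer to the arXiv version throughout). That proof first characterizes the forward problem with pseudo-inverses. It then uses generalized Schur complements to show that every minimizer solves the Riccati equation, compares closed-loop matrices through an identifiability theorem, and excludes singular minimizers by a separate convexity argument. Finally, it invokes a uniform law of large numbers and a consistency theorem for M-estimators.

In this work we prove the same result without any of these steps. Under the assumptions in Section 2, the proof has three parts.

1. A single stationarity equation shows that the true Riccati recursion is nonsingular and that the closed loop is invertible.
2. The equations $H_t(\theta)z_t=0$, where $H_t(\theta)\succeq0$ are the constraints and $z_t$ is the true input-state vector, are linear in the unknown $\theta$. By controllability they have only one solution. No Riccati equation, feedback gain or matrix inverse is formed for a competing $\theta$.
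3. The inequality $\|Hz\|^2\le\|H\|\,z^THz$ for $H\succeq0$ turns this into an error bound. The objective is linear in $\theta$, so the ordinary law of large numbers finishes the proof.

Several ingredients come from earlier work. The estimator and the telescoping identity (5) are from [9], which builds on [3] for the indefinite forward problem. The determinant identity in Section 3, and the idea of applying controllability to the difference of two solutions, are from [10]. The covariance recursion in Lemma 4.1 is used in [8, 9]. The closest precedent for part 2 is the work of Li, Yu, Fang and Chen [5]. They use linear equations like (10) to build a different estimator, for semi-definite weights and observed inputs, and prove uniqueness by returning to the Riccati equation. Obtaining error bounds from complementary slackness is a known principle in conic programming [2, 6]. Our contribution is the direct route through these ideas. We assume no result from these papers.

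Section 2 states the problem. Sections 3 and 4 carry out parts 1 and 2. Section 5 defines the estimator and proves the main theorems, and Section 6 concludes.

*Notation:* $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, and $\succeq$, $\succ$ refer to the semi-definite order. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or parameter tuple, and the spectral norm of a matrix. We write $a:b$ for $a,a+1,\dots,b$.

## 2 Problem formulation

A trial has a random horizon $N\in 2:\nu$ and a random initial state $\bar x\in\mathbb R^n$. All trials end at time $\nu$, so the agent rests at $\bar x$ until time $\tau:=\nu-N+1$. Given $(\bar x,N)$, it solves

$$
\begin{aligned}
\min\quad&\mathbb E\Big[\sum_{t=\tau}^{\nu}\big(\tfrac12x_t^T\bar Qx_t+\bar q^Tx_t\big)+\sum_{t=\tau}^{\nu-1}\tfrac12\|u_t\|^2\Big]\\
\text{s.t.}\quad&x_{t+1}=Ax_t+Bu_t+d+w_t,\qquad x_\tau=\bar x .
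\end{aligned}\tag{1}
$$

The admissible controls are the state feedbacks whose inputs $u_t\in\mathbb R^m$ have finite second moments. The matrix $\bar Q\in\mathbb S^n$ may be indefinite. We observe $N$ and $y_t=x_t+v_t$, but not the inputs. The following assumptions hold throughout.

**Assumption 2.1 (Dynamics).** $A$, $B$ and $d$ are known, $(A,B)$ is controllable, and $A$ is invertible.

**Assumption 2.2 (Noise).** The pair $(\bar x,N)$, the process $w$ and the process $v$ are mutually independent. Each $w_t$ and $v_t$ has mean zero and known covariance, $\Sigma_w$ and $\Sigma_v$ respectively. The process noise is white in the sense that $\mathbb E[w_t\mid w_{1:t-1}]=0$, which holds for independent $w_t$.

**Assumption 2.3 (Excitation).** We have $\nu\ge n+1$, $\mathbb P(N=\nu)>0$, $\mathbb E\|\bar x\|^2<\infty$, and $\operatorname{cov}(\bar x\mid N=\nu)\succ0$.

**Assumption 2.4 (Solvability).** For every horizon in $2:\nu$, problem (1) has a solution for almost every initial state under the law of $\bar x$.

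**Remark 2.5.** These conditions hold in the setting of [9]. Assumption 2.4 is the condition $(\bar Q,\bar q)\in\mathscr F(I)$ there, and Assumption 2.2 spells out whiteness as it is used in the dynamic programming equation there. In place of our covariance condition, [9] assumes that the conditional support of $\bar x$ contains a positive multiple of every vector. For $a\ne0$ it then contains positive multiples of both $a$ and $-a$, so $a^T\bar x$ is not almost surely constant, and the covariance is positive definite. We do not need the assumption in [9] that $B$ has full column rank.

**Problem 2.6.** Estimate $(\bar Q,\bar q)$ from $M$ independent trials $(N^i,y^i_{1:\nu})$, $i=1:M$.

## 3 Forward problem analysis

### 3.1 The Bellman residual

Let $\Theta$ be the vector space of tuples $\theta=(P_{1:\nu},\eta_{1:\nu},\xi_{1:\nu-1})$ with $P_t\in\mathbb S^n$, $\eta_t\in\mathbb R^n$ and $\xi_t\in\mathbb R$. We set $(Q,q):=(P_\nu,\eta_\nu)$ and $V_t(x):=\frac12x^TP_tx+\eta_t^Tx$, so that $V_\nu$ is the candidate state cost. For $t=1:\nu-1$, define

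$$
H_t(\theta):=\begin{bmatrix}\mathfrak R_t&\mathfrak S_t&g_t\\ \mathfrak S_t^T&A^TP_{t+1}A+Q-P_t&\beta_t\\ g_t^T&\beta_t^T&\xi_t\end{bmatrix},\tag{2}
$$

where

$$
\begin{aligned}
\mathfrak R_t&=I+B^TP_{t+1}B,& g_t&=B^T(\eta_{t+1}+P_{t+1}d),\\
\mathfrak S_t&=B^TP_{t+1}A,& \beta_t&=q+A^T(\eta_{t+1}+P_{t+1}d)-\eta_t .
\end{aligned}
$$

The matrix $H_t(\theta)$ is affine in $\theta$. For the column vector $z=(u,x,1)$ and $x^+=Ax+Bu+d$, multiplying out gives

$$
\tfrac12z^TH_t(\theta)z=\tfrac12\|u\|^2+V_\nu(x)+V_{t+1}(x^+)-V_t(x)+\tfrac12\xi_t-V_{t+1}(d).\tag{3}
$$

The first two blocks of $H_t(\theta)z$ are the gradients of (3) in $u$ and $x$, namely

$$
u+B^T\nabla V_{t+1}(x^+)\qquad\text{and}\qquad \nabla V_\nu(x)+A^T\nabla V_{t+1}(x^+)-\nabla V_t(x).\tag{4}
$$

Now run any admissible control from a given state $x_s$ at time $s$, and put $z_t=(u_t,x_t,1)$. By Assumption 2.2,

$$\mathbb EV_{t+1}(x_{t+1})=\mathbb EV_{t+1}(x_t^+)+\tfrac12\operatorname{tr}(P_{t+1}\Sigma_w).$$

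Hence, with $\kappa_t:=\frac12\xi_t-V_{t+1}(d)-\frac12\operatorname{tr}(P_{t+1}\Sigma_w)$, the sum of (3) over time telescopes:

$$
\tfrac12\mathbb E\sum_{t=s}^{\nu-1}z_t^TH_t(\theta)z_t=\mathbb E\Big[\sum_{t=s}^{\nu}V_\nu(x_t)+\sum_{t=s}^{\nu-1}\tfrac12\|u_t\|^2\Big]-V_s(x_s)+\sum_{t=s}^{\nu-1}\kappa_t .\tag{5}
$$

In particular, if $(Q,q)=(\bar Q,\bar q)$, the left side is the cost in (1) plus a term that does not depend on the control.

### 3.2 The optimal feedback and the closed loop

Starting from $(\bar P_\nu,\bar\eta_\nu)=(\bar Q,\bar q)$, the true parameter $\bar\theta$ is defined by the Riccati recursion

$$
\begin{aligned}
\bar P_t&=\bar Q+A^T\bar P_{t+1}A-\bar{\mathfrak S}_t^T\bar{\mathfrak R}_t^{-1}\bar{\mathfrak S}_t,\\
\bar\eta_t&=\bar q+A^T(\bar\eta_{t+1}+\bar P_{t+1}d)-\bar{\mathfrak S}_t^T\bar{\mathfrak R}_t^{-1}\bar g_t,\qquad
\bar\xi_t=\bar g_t^T\bar{\mathfrak R}_t^{-1}\bar g_t .
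\end{aligned}\tag{6}
$$

Bars denote evaluation at $\bar\theta$. Let

$$k_t(x):=-\bar{\mathfrak R}_t^{-1}(\bar{\mathfrak S}_tx+\bar g_t),\qquad f_t(x):=Ax+Bk_t(x)+d.$$

Whenever step $t$ of (6) is defined, substituting it into (2) gives

$$
\bar H_t=L_t^T\bar{\mathfrak R}_tL_t,\qquad L_t:=\begin{bmatrix}I&\bar{\mathfrak R}_t^{-1}\bar{\mathfrak S}_t&\bar{\mathfrak R}_t^{-1}\bar g_t\end{bmatrix},\qquad L_tz=u-k_t(x).\tag{7}
$$

**Proposition 3.1.** *For $t=1:\nu-1$, we have $\bar{\mathfrak R}_t\succ0$, so (6) is well defined, and $f_t$ is a bijection of $\mathbb R^n$. The agent uses $u_t=k_t(x_t)$ almost surely. Consequently $\bar H_t\succeq0$, and $\bar H_tz_t=0$ almost surely for $t\ge\tau$.*

**Proof.** We prove the first sentence by backward induction. Suppose it holds at all times after $t$. Give the entries of $\bar\theta$ with index at most $t$ arbitrary values for the moment.

Consider (1) started from $x$ at time $t$. In (5), the terms after time $t$ are nonnegative by (7). Whatever the first input is, they vanish if $k_{t+1},\dots,k_{\nu-1}$ are used afterwards. Thus the first input of an optimal control minimizes $u\mapsto z^T\bar H_tz$.

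By Assumption 2.4, such a minimizer exists for almost every $x$. Hence $\bar{\mathfrak R}_t\succeq0$, and by (4) the minimizer satisfies $u=-B^T(\bar P_{t+1}x^++\bar\eta_{t+1})$. Inserting this into $x^+=Ax+Bu+d$ gives

$$
(I+BB^T\bar P_{t+1})\,x^+=Ax+d-BB^T\bar\eta_{t+1}.\tag{8}
$$

The law of $\bar x$ is not carried by a hyperplane, by Assumption 2.3, and $A$ is invertible. So the right sides of (8) do not all lie in one hyperplane, and $I+BB^T\bar P_{t+1}$ is invertible. The identity $\det(I+XY)=\det(I+YX)$ gives $\det\bar{\mathfrak R}_t\ne0$, and therefore $\bar{\mathfrak R}_t\succ0$.

The minimizer is now $k_t(x)$ for every $x$. Thus (8) holds with $x^+=f_t(x)$ for every $x$, which shows that $f_t$ is a bijection. Defining $(\bar P_t,\bar\eta_t,\bar\xi_t)$ by (6) completes the induction.

Finally, (5) and (7) show that a control is optimal exactly when $u_t=k_t(x_t)$ almost surely. The last sentence then follows from (7). ∎

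## 4 Identifiability analysis and persistent excitation

From now on, $z_t=(u_t,x_t,1)$ refers to the agent's trajectory. It has finite second moments, because the feedback is affine.

**Lemma 4.1 (Persistent excitation).** *An affine map that vanishes at $x_t$ almost surely on $\{N=\nu\}$ is identically zero.*

**Proof.** Condition on $N=\nu$, and let $F_t$ be the invertible linear part of $f_t$. Then $\operatorname{cov}(x_{t+1})=F_t\operatorname{cov}(x_t)F_t^T+\Sigma_w$, so every $\operatorname{cov}(x_t)$ is positive definite. Hence $x_t$ is not confined to a hyperplane. ∎

The next proposition is the core of the proof. It does not require $\theta$ to satisfy any matrix inequality.

**Proposition 4.2 (Identifiability).** *There is $\alpha>0$ such that, for all $\theta\in\Theta$,*

$$
\mathbb E\Big[\mathbf 1_{\{N=\nu\}}\sum_{t=1}^{\nu-1}\|H_t(\theta)z_t\|^2\Big]\ \ge\ \alpha\|\theta-\bar\theta\|^2.\tag{9}
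$$

**Proof.** Since $H_t$ is affine and $\bar H_tz_t=0$, the left side is a nonnegative quadratic form in $\theta-\bar\theta$. As $\Theta$ is finite-dimensional, it suffices to show that it vanishes only at $\theta=\bar\theta$.

Suppose it vanishes. By Lemma 4.1, $H_t(\theta)z=0$ for every $z=(k_t(x),x,1)$, and the same holds for $\bar\theta$. Put $\lambda_t:=\nabla V_t-\nabla\bar V_t$. Subtracting the two versions of (4) gives, for all $x$ and $t=1:\nu-1$,

$$
B^T\lambda_{t+1}(f_t(x))=0,\qquad A^T\lambda_{t+1}(f_t(x))=\lambda_t(x)-\lambda_\nu(x).\tag{10}
$$

Let $W_t$ be the linear span of all values of $\lambda_t,\dots,\lambda_\nu$. Because each $f_t$ is onto, (10) implies

$$
B^TW_2=\{0\},\qquad A^TW_{t+1}\subset W_t .
$$

Therefore $B^T(A^T)^jW_\nu\subset B^TW_{\nu-j}=\{0\}$ for $j=0:\nu-2$. Since $\nu-2\ge n-1$, controllability gives $W_\nu=\{0\}$, that is, $\lambda_\nu=0$.

The second equation in (10), read backward in time, now gives $\lambda_t=0$ for all $t$. So $P_t=\bar P_t$ and $\eta_t=\bar\eta_t$. The only entry of $H_t(\theta)-\bar H_t$ that can be nonzero is then $\xi_t-\bar\xi_t$, and it vanishes because $(H_t(\theta)-\bar H_t)z=0$. ∎

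## 5 The IOC algorithm

### 5.1 Construction and empirical approximation

We recall the estimator of [9]. Put $\hat V_t(y):=V_t(y)-\frac12\operatorname{tr}(P_t\Sigma_v)$. The loss of one trial is

$$
\psi(\theta):=\sum_{t=\tau}^{\nu}\hat V_\nu(y_t)-\hat V_\tau(y_\tau)+\sum_{t=\tau}^{\nu-1}\kappa_t .
$$

Let $\Psi:=\mathbb E\psi$, and let $\Psi_M$ be the average of $\psi$ over the $M$ trials. These are the functions $\Psi$ and $\Psi_E^{y}$ of [9], with the constraints $P_\nu=Q$ and $\eta_\nu=q$ substituted. The estimator minimizes $\Psi_M$ over a subset $\mathcal D$ of

$$
\mathcal K:=\{\theta\in\Theta:\ H_t(\theta)\succeq0,\ t=1:\nu-1\}.
$$

We allow any set $\mathcal D\subset\mathcal K$ that contains $\bar\theta$ and is *closed near* $\bar\theta$, meaning that its intersection with some closed ball of positive radius about $\bar\theta$ is closed. The choice $\mathcal D=\mathcal K$ is allowed by Proposition 3.1.

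**Remark 5.1.** In [9], $\mathcal D$ is obtained from $\mathcal K$ by bounding the norms of the variables by a number $\varphi$. For $\varphi$ large enough, these bounds are inactive near $\bar\theta$, so this set is allowed.

The program displayed in [9] also lists the $P_t$ as positive semi-definite. Since $P_\nu=Q$, this would exclude every indefinite $\bar Q$. We therefore read that constraint as a norm bound on symmetric matrices, as the proof there does. If $\bar Q\succeq0$, then all $\bar P_t\succeq0$, and the literal constraint set is allowed as well.

### 5.2 Statistical consistency analysis

We first treat the exact program. The following theorem contains [9, Thm. 5.2].

**Theorem 5.2 (Unique optimum).** *Under Assumptions 2.1–2.4, there is $C>0$ such that every $\theta\in\mathcal K$ satisfies*

$$
\Psi(\theta)\ \ge\ \Psi(\bar\theta)=-\tfrac12\mathbb E\sum_{t=\tau}^{\nu-1}\|u_t\|^2
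$$

*and*

$$
\|\theta-\bar\theta\|^2\le C\,\big(1+\|\theta-\bar\theta\|\big)\big(\Psi(\theta)-\Psi(\bar\theta)\big).\tag{11}
$$

*In particular, $\bar\theta$ is the unique minimizer of $\Psi$ over $\mathcal D$.*

**Proof.** Averaging over the observation noise turns $\hat V_s(y_t)$ into $V_s(x_t)$. Thus (5), averaged over $(\bar x,N)$, reads

$$
\Psi(\theta)+\tfrac12\mathbb E\sum_{t=\tau}^{\nu-1}\|u_t\|^2=\tfrac12\mathbb E\sum_{t=\tau}^{\nu-1}z_t^TH_t(\theta)z_t .
$$

The right side is nonnegative on $\mathcal K$, and it is zero at $\bar\theta$ by Proposition 3.1. This proves the first claim, and shows that the right side equals $\Psi(\theta)-\Psi(\bar\theta)$.

Since the $H_t$ are affine, there is $h>0$ with $\|H_t(\theta)\|\le h(1+\|\theta-\bar\theta\|)$ for all $t$ and $\theta$. For $H\succeq0$ we have $H^2\preceq\|H\|H$, and so $\|Hz\|^2\le\|H\|\,z^THz$. Applying this to each term in (9) gives

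$$
\alpha\|\theta-\bar\theta\|^2\le h\big(1+\|\theta-\bar\theta\|\big)\,\mathbb E\sum_{t=\tau}^{\nu-1}z_t^TH_t(\theta)z_t ,
$$

where the trials with $N<\nu$ only add nonnegative terms on the right. This is (11) with $C=2h/\alpha$. ∎

We now turn to the estimator. The next theorem contains [9, Thm. 5.5].

**Theorem 5.3 (Statistical consistency).** *Let Assumptions 2.1–2.4 hold, and let $\mathcal D$ be as in Section 5.1. Almost surely, $\Psi_M$ attains its minimum over $\mathcal D$ for all large $M$, and any choice of minimizers $\theta^M$ converges to $\bar\theta$. In particular, for any measurable choice, $Q^M\to\bar Q$ and $q^M\to\bar q$ almost surely and in probability.*

*If $\bar x$, $w_t$ and $v_t$ also have finite fourth moments, then $\|\theta^M-\bar\theta\|=O_p(M^{-1/2})$.*

**Proof.** The loss is linear in $\theta$, say $\psi(\theta)=\langle\zeta,\theta\rangle$. For each value of $N$, the entries of $\zeta$ are polynomials of degree at most two in $y_{1:\nu}$, so $\zeta$ is integrable. Let $\zeta_M$ be its sample mean, and put $\varepsilon_M:=\|\zeta_M-\mathbb E\zeta\|$. By the strong law of large numbers, $\varepsilon_M\to0$ almost surely.

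Take any $\theta\in\mathcal D$ with $\Psi_M(\theta)\le\Psi_M(\bar\theta)$. Then

$$
\Psi(\theta)-\Psi(\bar\theta)\le\langle\mathbb E\zeta-\zeta_M,\ \theta-\bar\theta\rangle\le\varepsilon_M\|\theta-\bar\theta\| .
$$

By (11), $\|\theta-\bar\theta\|\le C\varepsilon_M(1+\|\theta-\bar\theta\|)$. Hence

$$
\|\theta-\bar\theta\|\le2C\varepsilon_M\qquad\text{whenever }C\varepsilon_M\le\tfrac12 .\tag{12}
$$

The set of such $\theta$ contains $\bar\theta$. Once $\varepsilon_M$ is small, it is compact, by (12) and because $\mathcal D$ is closed near $\bar\theta$. So minimizers exist, they all satisfy (12), and they converge to $\bar\theta$.

With finite fourth moments, $\mathbb E\varepsilon_M^2=\mathbb E\|\zeta-\mathbb E\zeta\|^2/M$ is finite. The rate then follows from (12) and Chebyshev's inequality. ∎

## 6 Conclusion

We have reproved the uniqueness and consistency theorems of Zhang and Ringh by working with the residual $H_t(\theta)z_t$. Controllability makes this residual determine $\theta$, and positive semi-definiteness lets the objective control the residual. The argument also shows that the norm bound $\varphi$ is unnecessary for large samples. Under finite fourth moments, it proves the $M^{-1/2}$ rate that [9] suggested on numerical evidence.

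As in the inverse problem of [9], the input weight is the identity. The characterization of the forward problem for general input weights [9, Thm. 3.1] is neither used nor reproved here, and we have not addressed the asymptotic normality conjectured there.
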